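# The Price of Adaptive Deletions in Submodular Maximization with Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust summary is a small subset of a dataset that still contains a good solution after any $r$ elements are removed. For submodular maximization under $d$ knapsack constraints, all known summaries of near-linear size lose a factor $\Omega(d)$. For non-monotone objectives, they also require that the adversary not see the summary. We ask how much of this loss is caused by the deletions themselves, and whether seeing the summary makes the adversary stronger.

We answer both questions with sharp constants as $d\to\infty$. Let $k$ be the maximum cardinality of a feasible solution, and allow summaries of size $s(k+r)$. Against an adversary who sees the summary, the optimal ratio tends to $\frac{e-1}{3e-2}\approx0.279$ whenever $\omega(d\log d)\le s\le2^{o(d)}$. For $s=d^\gamma$ with $1/\gamma$ not an integer, it tends to $1/(\lceil1/\gamma\rceil+1+\frac e{e-1})$. For a large constant $s$, it is $(1+o(1))/\log_sd$. These values are the same for monotone and non-monotone objectives. Against an oblivious adversary, the threshold is $1/2$, and linear size suffices to approach it. For fixed $d$, we also obtain polynomial-time algorithms against the stronger adversary, with ratios $1/4.17-\epsilon$ (monotone) and $1/5.18-\epsilon$ (non-monotone).

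## Introduction

Many selection tasks, including data summarization, recommendation and influence maximization, amount to maximizing a submodular function under several budgets. This is submodular maximization with knapsack constraints (the **SK** problem). In practice, some data may be withdrawn after it has been processed, because a user dismisses a recommendation or asks for a record to be erased. The deletion-robust version (the **RSK** problem) models this in two stages. The algorithm first keeps a small summary. An adversary then deletes at most $r$ elements, and the algorithm must build a solution from what is left of the summary.

Two adversaries have been studied. An *oblivious* adversary fixes the deletions without knowing the algorithm's random choices. An *adaptive* adversary may inspect the summary. The second model is needed when deletions are a reaction to what the system has stored or displayed.

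For the adaptive adversary, Avdiukhin et al. (2019) handle monotone objectives and state a ratio of $\Omega(1/d)$, which Cui, Han, and Huang (2024) evaluate as $\Omega(1/d^2)$. The latter authors switch to the oblivious adversary. With a summary of size $\tilde{\mathcal O}(k+r)$, they obtain $\frac1{2+2d}-\epsilon$ for monotone objectives and $\frac1{6.82+2.63d}-\epsilon$ in general. Both are streaming algorithms, but to our knowledge no better dependence on $d$ is known for summaries of this size even offline.

These ratios combine several possible sources of loss. We isolate the one that defines the problem: *how good can a small summary be under $d$ knapsack constraints, and does the answer depend on the adversary?*

### Contribution

Write $\rho=\frac e{e-1}$. We determine the best ratio of a summary of size $s(k+r)$ as $d\to\infty$ (Theorem 4).

| Size factor $s$ | Adaptive adversary | Oblivious adversary |
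|---|---|---|
| $200\le s\le d^{o(1)}$ | $(1+o(1))/\log_sd$ | between $\frac12-\frac1{2s}$ and $\frac12$ |
| $d^{\gamma}$, $0<\gamma<1$, $1/\gamma\notin\mathbb Z$ | $1/(\lceil1/\gamma\rceil+1+\rho)$ | $\frac12$ |
| $\omega(d\log d)\le s\le2^{o(d)}$ | $1/(2+\rho)=\frac{e-1}{3e-2}$ | $\frac12$ |

- **Algorithm.** We construct a deterministic summary that withstands adaptive deletions for every non-negative submodular objective. At size $\mathcal O(k+r)$, its ratio is $\Omega(1/\log d)$, an exponential improvement in the dependence on $d$. At size $\mathcal O_\epsilon(k+rd\log(2d))$, its ratio is an absolute constant.
- **Hardness.** We prove matching impossibility results. They hold for weighted coverage functions and unlimited computation. In particular, adaptivity costs an unbounded factor at linear size, while non-monotonicity costs nothing asymptotically.
- **Polynomial time.** For fixed $d$, we obtain ratios $1/4.17-\epsilon$ and $1/5.18-\epsilon$ against the adaptive adversary. They exceed the oblivious ratios of Cui, Han, and Huang (2024) for all $d\ge2$ and all $d\ge1$, respectively.

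Our algorithms are offline. This is unavoidable for such ratios, because of the streaming lower bound recalled below.

## Related Work

### Algorithms for Submodular Maximization With Knapsack Constraints

For fixed $d$, Kulik, Shachnai, and Tamir (2013) achieve $1-1/e-\epsilon$ for monotone objectives. Their rounding, combined with the algorithm of Buchbinder and Feldman (2019), gives $0.385-\epsilon$ in general. Multiplicative weights were applied to submodular packing by Azar and Gamzu (2012) and by Chekuri, Jayram, and Vondrák (2015).

In one pass, the optimal monotone ratio for one knapsack is $1/2$ (Hajiaghayi, Mittal, and Monemizadeh 2026). For $d$ knapsacks, Ganguly and Sohler (2009) show that one pass with space polylogarithmic in the input numbers cannot beat $\mathcal O(1/\sqrt d)$, even for linear objectives and without deletions. Their bound, like the online bounds of Chan et al. (2017), uses knapsacks to encode conflicts between elements. Ours does too, but it applies to algorithms that see the whole instance.

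### Algorithms for Deletion-Robust Submodular Maximization

Against adaptive deletions, Mirzasoleiman, Karbasi, and Krause (2017) and Feldman et al. (2020) use summaries whose size grows with the product $kr$. For a cardinality constraint, Mitrovic et al. (2017) reach size $\tilde{\mathcal O}(k+r)$ using the geometrically growing buckets of Bogunovic et al. (2017). Avdiukhin et al. (2019) extend that approach to knapsacks.

The oblivious model was studied for cardinality constraints by Kazemi, Zadimoghaddam, and Karbasi (2018), and for matroids by Dütting et al. (2022) and Zhang, Tatti, and Gionis (2022). The last of these papers obtains size $k+r/\epsilon$. We know of no earlier impossibility result for robust summaries that strengthens with the number of knapsacks.

## Problem Statement

Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, possibly non-monotone, with $f(\emptyset)=0$ and $|\mathcal N|=n$. For any set function, write $f(u\mid S)=f(S\cup\{u\})-f(S)$. Each element has costs $c_z(u)\in[1,B]$ for $z\in[d]$. A set $S$ is *feasible* if $c_z(S)=\sum_{u\in S}c_z(u)\le B$ for all $z$.

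Let $\mathrm{OPT}(U)$ be the largest value of a feasible subset of $U$, and let $k$ be the largest cardinality of a feasible set. Our algorithms can use any upper bound in place of $k$. The linear relaxation supplies one that is at most $k+d$. As in earlier work, the size of a summary is its number of elements.

**Definition 1.** *Let $\alpha_{\rm ad}(d,s)$ be the supremum of all $\alpha$ with the following property. For every instance with $d$ knapsacks and every $r\ge1$, some $W\subseteq\mathcal N$ with $|W|\le s(k+r)$ satisfies*
$$\mathrm{OPT}(W\setminus R)\ge\alpha\,\mathrm{OPT}(\mathcal N\setminus R)\quad\text{for all }R\subseteq\mathcal N\text{ with }|R|\le r.$$
*Define $\alpha_{\rm ob}(d,s)$ in the same way, except that $W$ may be random and the left side is replaced by its expectation for each fixed $R$.*

Throughout, $s\ge2$ is an integer. We use the subadditivity of $f$ and two standard facts.

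**Lemma 1.** *Order a set $X$ arbitrarily, and let $w(u)$ be the marginal gain of $u\in X$ with respect to its predecessors. Then $w(X)=f(X)$, and $f(Y)\ge w(Y)$ for all $Y\subseteq X$. If $X$ attains $\mathrm{OPT}(U)$ for some $U$, then $w\ge0$.*

*Proof.* The first two claims follow by telescoping and submodularity. For an optimal $X$, we have $w(u)\ge f(X)-f(X\setminus\{u\})\ge0$. □

**Lemma 2** (Buchbinder et al. 2014, Lemma 2.2)**.** *Let $g$ be non-negative and submodular. If a random set $X$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb E[g(X)]\ge(1-p)g(\emptyset)$.*

## Algorithms

Storing $r+1$ disjoint solutions defeats an adaptive adversary but may take $k(r+1)$ elements. The waste arises because one deletion can ruin a solution that took $k$ elements to store. We therefore store only sets whose destruction requires a number of deletions proportional to their size.

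**Definition 2.** *A* certificate *$(P,\mathcal F,\kappa,g)$ consists of a set $P$, a list $\mathcal F$ of feasible subsets of $P$, an integer $\kappa\ge1$ and a value $g\ge0$. It must satisfy two conditions: $|P|\le s\kappa$, and whenever $|R\cap P|<\kappa$, some $X\in\mathcal F$ has $f(X\setminus R)\ge g$.*

### Algorithm Design

Fix $\epsilon\in(0,1/10]$ and put
$$\ell=\frac{\ln(d/\epsilon)}{\epsilon^2},\qquad m=\Big\lceil\frac k{\epsilon^2}\Big\rceil,\qquad L=\lceil\log_s(d\ell)\rceil,\qquad C=\frac{s}{s-1}\cdot\frac{\rho}{1-6\epsilon}.$$
As in Kulik, Shachnai, and Tamir (2013), we separate elements by cost. An element is *large* if one of its costs exceeds $B/\ell$, and *small* otherwise. Let $\mathcal N_{\rm lg}$ and $\mathcal N_{\rm sm}$ be the two classes.

**Algorithm 1: Summary**

1. Set $W\leftarrow\emptyset$.
2. While the numbers $\kappa$ of the kept certificates sum to at most $r$:
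   - Compute a certificate in $\mathcal N_{\rm lg}\setminus W$ by Lemma 3.
   - Compute a certificate and a set $Q$ in $\mathcal N_{\rm sm}\setminus W$ by Lemma 7.
   - Keep the certificate with the larger value $g$, and add its set $P$ to $W$.
3. Find the round whose kept value is smallest, and add that round's set $Q$ to $W$.
4. Return $W$ and the lists $\mathcal F$ of the kept certificates.

**Algorithm 2: Recover**

1. Given $R$, run a $\beta$-approximation algorithm for the SK problem on $W\setminus R$.
2. Return the best of its output and the sets $X\setminus R$, where $X$ ranges over the kept lists.

The lists matter only for efficiency. When $\beta=1$, they can be discarded.

Certificates of small elements come from Algorithm 3. It deterministically maintains the distribution of a random feasible set $X$. Each chosen element enters $X$ with probability inversely proportional to its gain, so all chosen elements contribute equally. Zhang, Tatti, and Gionis (2022) and Cui, Han, and Huang (2024) use inverse-gain sampling to hide a choice from the adversary. Here nothing is hidden, and equal contributions leave the adversary with no good target.

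Call $X$ *open* if $c_z(X)\le(1-1/\ell)B$ for all $z$. Any small element can be added to an open set. We control the budgets with the multiplicative-weights potential
$$\varphi(X)=\sum_{z\in[d]}(1+\epsilon)^{\ell c_z(X)/B}.$$
For the chosen elements $u_1,u_2,\dots$, define
$$\Delta_j(X)=\mathbf 1[u_j\in X]\cdot f(u_j\mid X\cap\{u_1,\dots,u_{j-1}\}).$$

**Algorithm 3: Spread$(U,v)$**, for $U\subseteq\mathcal N_{\rm sm}$ and $v>0$

1. Set $v'=(1-3\epsilon)v$, $\theta=1-e^{-(1-2\epsilon)}$ and $\tau=\theta v'/m$. Start with $P=X=\emptyset$.
2. For $i=0,\dots,m-1$:
   - (a) For each $u\in U\setminus P$, compute
   $$G(u)=\mathbb E\big[\mathbf 1_{X\text{ open}}\,f(u\mid X)\big],\qquad\Lambda(u)=\frac{\mathbb E[\mathbf 1_{X\text{ open}}\,\varphi(u\mid X)]}{\epsilon\ell\,\mathbb E[\varphi(X)]}.$$
   - (b) Choose $u_{i+1}=u$ with $G(u)\ge\max\{\epsilon v/k,\ (v'-i\tau)\Lambda(u)\}$. If there is none, *fail* and return $P$.
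   - (c) Add $u$ to $P$. In the distribution of $X$, add $u$ to each open set with probability $\tau/G(u)$.
   - (d) Reduce the support to at most $2m+2$ of its sets, preserving $\mathbb E[\varphi(X)]$ and all the numbers $\Pr[u_j\in X]$ and $\mathbb E[\Delta_j(X)]$.
3. *Succeed*, and return $P$ and the support $\mathcal F$ of $X$.

Step (d) preserves at most $2m+1$ expectations, so it can be carried out by the constructive form of Carathéodory's theorem. The idea of maintaining an explicit distribution with small support is due to Buchbinder and Feldman (2018).

### Theoretical Analysis

A feasible set has few large elements. They therefore fall into few groups of geometrically growing size, and one group carries a good share of the value.

**Lemma 3.** *For every $U\subseteq\mathcal N_{\rm lg}$, there is a certificate with $P\subseteq U$, $|P|\le k$ and $g=\mathrm{OPT}(U)/L$.*

*Proof.* Let $A$ attain $\mathrm{OPT}(U)$. In each knapsack, fewer than $\ell$ elements of $A$ cost more than $B/\ell$. Hence $|A|<d\ell\le s^L$.

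Rank the elements of $A$ by decreasing weight $w$, where $w\ge0$ is given by Lemma 1. For some $j\in[L]$, the elements with ranks in $[s^{j-1},s^j)$ weigh at least $f(A)/L$. Let $P$ consist of all elements of rank less than $s^j$. Put $\mathcal F=\{P\}$ and $\kappa=s^{j-1}$, so that $|P|\le s\kappa$.

Deleting fewer than $\kappa$ elements removes at most the weight of the ranks below $s^{j-1}$. In that case, $f(P\setminus R)\ge w(P\setminus R)\ge f(A)/L$. □

For small elements, the same argument would lose a factor $\log_sk$. The next four lemmas show that Algorithm 3 loses only a constant.

**Lemma 4.** *After $i$ iterations of Algorithm 3:*

1. *$X$ is always a feasible subset of $P$, and $\Pr[u\in X]\le\epsilon$ for every $u$;*
2. *$\mathbb E[\Delta_j(X)]=\tau$ for all $j\le i$, and hence $\mathbb E[f(X)]=i\tau$;*
3. *$X$ is open with probability at least $1-\epsilon$.*

*Proof.* Elements are added only to open sets, and with probability
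$$\frac{\tau}{G(u)}\le\frac{v/m}{\epsilon v/k}\le\epsilon.$$
When $u_j$ is added, $\mathbb E[\Delta_j(X)]=(\tau/G(u_j))\,G(u_j)=\tau$. Later steps change neither this expectation nor $\Pr[u_j\in X]$. This proves the first two claims.

Iteration $i$ multiplies $\mathbb E[\varphi(X)]$ by
$$1+\frac{\epsilon\ell\tau\Lambda(u)}{G(u)}\le\exp\Big(\frac{\epsilon\ell\tau}{v'-i\tau}\Big).$$
Moreover,
$$\sum_{i=0}^{m-1}\frac{\tau}{v'-i\tau}\le\int_0^{\theta v'}\frac{dx}{v'-x}=1-2\epsilon.$$
Thus $\mathbb E[\varphi(X)]\le d\,e^{\epsilon\ell(1-2\epsilon)}$ throughout.

Since $\ln(1+\epsilon)\ge\epsilon(1-\epsilon/2)$ and $1/\ell\le\epsilon/2$, a set that is not open has potential greater than $(1+\epsilon)^{\ell-1}\ge e^{\epsilon\ell(1-\epsilon)}$. By Markov's inequality, such sets have total probability at most $de^{-\epsilon^2\ell}=\epsilon$. □

Both outcomes of Algorithm 3 are useful. Success produces a robust set, and failure produces a set that meets every valuable solution.

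**Lemma 5.** *If Spread$(U,v)$ succeeds, then for every $R$, some $X\in\mathcal F$ has $f(X\setminus R)\ge\tau|P\setminus R|$.*

*Proof.* Lemma 1 gives $f(X\setminus R)\ge\sum_{j:u_j\notin R}\Delta_j(X)$. Take expectations and apply Lemma 4. □

**Lemma 6.** *If Spread$(U,v)$ fails and returns $P$, then $\mathrm{OPT}(U\setminus P)<v$.*

*Proof.* Suppose it fails in iteration $i$, and that some feasible $A\subseteq U\setminus P$ has $f(A)\ge v$. Let $\pi\ge1-\epsilon$ be the probability that $X$ is open. Conditioned on this event, each element lies in $X$ with probability at most $\epsilon/\pi$. Lemma 2, applied to $Y\mapsto f(Y\cup A)$, gives
$$\mathbb E[\mathbf 1_{X\text{ open}}\,f(X\cup A)]\ge(\pi-\epsilon)f(A)\ge(1-2\epsilon)v.$$
By submodularity, non-negativity and Lemma 4,
$$\sum_{u\in A}G(u)\ge(1-2\epsilon)v-i\tau.\tag{1}$$

For $x\in[0,1]$, we have $(1+\epsilon)^x-1\le\epsilon x$. Since $A$ is feasible and its elements are small, this gives $\sum_{u\in A}\varphi(u\mid X)\le\epsilon\ell\varphi(X)$. Therefore $\sum_{u\in A}\Lambda(u)\le1$.

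No element of the nonempty set $A$ passed the test in step (b), and both terms of that test are non-negative. Hence
$$\sum_{u\in A}G(u)<\sum_{u\in A}\Big(\frac{\epsilon v}k+(v'-i\tau)\Lambda(u)\Big)\le\epsilon v+v'-i\tau=(1-2\epsilon)v-i\tau.$$
This contradicts (1). □

**Lemma 7.** *For every $U\subseteq\mathcal N_{\rm sm}$, one can compute a certificate with $P\subseteq U$ and a set $Q\subseteq U$ such that $|P|,|Q|\le m$ and $\mathrm{OPT}(U\setminus Q)\le Cg$. This takes $\mathcal O(\epsilon^{-1}\log(2k))$ calls to Algorithm 3.*

*Proof.* Let $Q_0$ consist of the $\min\{m,|U|\}$ elements of $U$ with the largest singleton values. Let $a$ be the largest singleton value in $U\setminus Q_0$, or $0$ if this set is empty. Then $\mathrm{OPT}(U\setminus Q_0)\le ka$. If $a=0$, take the certificate $(\emptyset,\{\emptyset\},1,0)$ and $Q=Q_0$.

Otherwise, run Spread with $v=ka/(1+\epsilon)^j$ for $j=1,2,\dots$ until it succeeds. More than $m$ elements of $U$ have value at least $a$, so Lemma 6 rules out failure once $v\le a$. Let $v$ be the first successful value. Let $Q$ be the set returned by the preceding call, or $Q_0$ if there was none. Then $\mathrm{OPT}(U\setminus Q)\le(1+\epsilon)v$.

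Take $P$ and $\mathcal F$ from the successful call, and put $\kappa=\lceil m/s\rceil$ and $g=(1-1/s)\theta v'$. If $|R\cap P|<\kappa$, then $|P\setminus R|\ge(1-1/s)m$. By Lemma 5, we have a certificate.

Finally, concavity gives $\theta\ge(1-2\epsilon)/\rho$, and $(1-2\epsilon)(1-3\epsilon)\ge(1+\epsilon)(1-6\epsilon)$. Hence $Cg\ge(1+\epsilon)v$. □

We now combine the two kinds of certificates.

**Theorem 1.** *Algorithm 1 is deterministic and returns a summary of size at most $sr+2\lceil k/\epsilon^2\rceil$. For every $R$ with $|R|\le r$, Algorithm 2 returns a feasible subset of $W\setminus R$ of value at least*
$$\frac{\mathrm{OPT}(\mathcal N\setminus R)}{1/\beta+L+C}.$$
*If the SK algorithm is randomized, this holds in expectation over its own random choices. For fixed $d$ and $\epsilon$, Algorithm 1 uses polynomially many value queries and arithmetic operations.*

*Proof.* Before the last round, the kept numbers $\kappa$ sum to at most $r$. Those certificates therefore contain at most $sr$ elements. The last certificate and the set $Q$ add at most $m$ elements each.

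Let $g^*$ be the smallest kept value. The kept sets $P$ are disjoint, and their numbers $\kappa$ sum to more than $r$. So one of them has $|R\cap P|<\kappa$, and the output has value at least $g^*$. It also has (expected) value at least $\beta\,\mathrm{OPT}(W\setminus R)$.

In the round that kept $g^*$, both candidates had value at most $g^*$. The final summary contains everything stored before that round, together with that round's $Q$. By Lemmas 3 and 7,
$$\mathrm{OPT}(\mathcal N_{\rm lg}\setminus W)\le Lg^*,\qquad\mathrm{OPT}(\mathcal N_{\rm sm}\setminus W)\le Cg^*.$$
Split an optimal solution in $\mathcal N\setminus R$ into its stored elements, its other large elements and its other small elements. Subadditivity gives
$$\mathrm{OPT}(\mathcal N\setminus R)\le\mathrm{OPT}(W\setminus R)+Lg^*+Cg^*,\tag{2}$$
which proves the ratio.

There are at most $r+1$ rounds, and we may assume $r\le n$. Lemma 3 is implemented by enumerating sets of fewer than $d\ell$ elements. Algorithm 3 works with distributions on $\mathcal O(m)$ sets. □

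Taking $s=\lceil d\ell\rceil$ gives $L=1$ and $C=\rho+\mathcal O(\epsilon)$. Using the offline algorithms cited above and rescaling $\epsilon$, we obtain the following. Any better offline ratio can be substituted.

**Corollary 1.** *For fixed $d$ and $\epsilon$, the RSK problem with an adaptive adversary admits a polynomial-time algorithm with summary size $\mathcal O\big(\epsilon^{-2}(k+rd\log(d/\epsilon))\big)$. Its ratio is at least $\frac1{4.17}-\epsilon$ for monotone objectives and $\frac1{5.18}-\epsilon$ in general.*

### Improved Approximation Ratio Against an Oblivious Adversary

When $R$ is fixed in advance, it suffices to store one complete solution and one sampled element from each of many others.

**Theorem 2.** *For all $d$ and $s$, we have $\alpha_{\rm ob}(d,s)\ge\frac12(1-\frac1s)$.*

*Proof.* Start with $H=\emptyset$. For $t=1,\dots,sr$, let $A_t$ attain $\mathrm{OPT}(\mathcal N\setminus H)$, with weights $w_t\ge0$ from Lemma 1. If $f(A_t)>0$, draw one $u\in A_t$ with probability $w_t(u)/f(A_t)$ and add it to $H$. At the end, choose $t$ uniformly and let $W=H\cup A_t$. Then $|W|\le sr+k$.

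Fix $R$. Put $D_t=w_t(A_t\cap R)/f(A_t)$, with $D_t=0$ if $f(A_t)=0$. This is the conditional probability that round $t$ draws an element of $R$. No element is drawn twice, so $\sum_t\mathbb E[D_t]\le r$. For the uniformly chosen $t$, it follows that $\mathbb E[D_t]\le1/s$.

Let $O$ attain $\mathrm{OPT}(\mathcal N\setminus R)$. For the final set $H$, we have $f(O\setminus H)\le f(A_t)$ for every $t$. By subadditivity and Lemma 1,
$$(1-D_t)f(O)\le f(O\cap H)+f(A_t\setminus R)\le2\,\mathrm{OPT}(W\setminus R).$$
Taking expectations completes the proof. □

## Hardness Results

Inequality (2) looks wasteful, since it pays separately for three parts of the optimum. We show that all three payments can be necessary at once.

Our instance has many optimal solutions, indexed by *colors*. Each consists of shared *keys*, private *heavy* elements and private *light* elements, matching the three terms of (2). The adversary spares the solution of a color that the summary missed. In every other color, it deletes the most valuable stored elements.

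### Construction

Fix an integer $h\ge10$ and put $\lambda=s\frac{h+1}{h-1}$, so that $2\le\lambda\le2s$. A *profile* consists of integers $1\le J<K$ and weights $1\ge w_1\ge\dots\ge w_K>0$ such that
$$\sum_{\lfloor x/\lambda\rfloor<i\le x}w_i\le1+\frac1h\quad\text{for all }x\in[K],\qquad M:=\sum_{i>J}w_i\ge h.\tag{3}$$
Given a profile, put
$$V=\sum_{i\le J}w_i,\qquad p=\lceil\lambda h^2(h+1)\rceil+K,\qquad r=h^2(h+1)p.$$

**Elements.** The colors are the pairs $\chi=(a,b)\in[p]^2$. Color $\chi$ has private elements $(\chi,i)$ of weight $w_i$ for $i\in[K]$. These are heavy if $i\le J$ and light otherwise.

The keys are the pairs $(j,y)\in[h]\times[(h+1)p]$, so there are $r/h$ of them. The keys *of* color $(a,b)$ are $(j,a+jb)$ for $j\in[h]$. Two distinct colors share at most one key. Let $O_\chi$ consist of the $K$ private elements and the $h$ keys of $\chi$.

**Objective.** Let $\mu_\chi(S)$ be the total weight of the light elements of color $\chi$ in $S$, divided by $M$. Define
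$$f(S)=\frac{\#\{\text{keys in }S\}}h+\sum_{\text{heavy }(\chi,i)\in S}w_i+\rho\Big(1-\prod_\chi\big(1-\mu_\chi(S)\big)\Big).$$
Suppose each color independently draws one of its light elements with probability proportional to weight. The last term is $\rho$ times the probability that $S$ contains a drawn element. Thus $f$ is a weighted coverage function, and $f(O_\chi)=1+V+\rho$.

**Knapsacks.** We first use non-negative integer costs and the budget $B_0=h(K+h)$. Costs that are not specified are zero.

1. *Cardinality knapsack.* Every element costs $h$. A feasible set thus has at most $K+h$ elements.
2. *Mass knapsack.* A light element $(\chi,i)$ costs $\lfloor B_0w_i/M\rfloor$. With the cardinality bound, this gives $\sum_\chi\mu_\chi(S)\le1+1/h$ for every feasible $S$.
3. *Key knapsacks.* There is one for each $j\in[h]$, each bit position of the numbers in $[(h+1)p]$, and each bit value $x\in\{0,1\}$. Key $(j,y)$ costs $B_0$ if that bit of $y$ equals $x$. A private element of color $(a,b)$ costs $1$ if that bit of $a+jb$ differs from $x$. Hence a feasible set containing a private element of $\chi$ contains no keys other than those of $\chi$.
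4. *Conflict knapsacks.* The *tokens* of color $\chi$ are its heavy elements and an extra symbol $(\chi,0)$ of weight $w_0=1$. Each conflict knapsack selects one token of every color. A selected heavy element costs $B_0$. If $(\chi,0)$ is selected, every light element of $\chi$ costs $1$.

In each key or conflict knapsack, the positive costs within $O_\chi$ are either a single cost $B_0$ or at most $K$ unit costs. So every $O_\chi$ is feasible, and $k=K+h\le r/h$.

To put all costs in $[1,B]$, replace each cost $c$ by $(n+1)c+1$ and use the budget $B=(n+1)B_0+n$. This does not change which sets are feasible.

It remains to choose the selections made by the conflict knapsacks.

**Lemma 8.** *There is a family of $\mathcal O(h^2(1+V)^2w_J^{-1}\log p)$ conflict knapsacks with the following property. If two token sets each weigh at least $1/h$ and have no color in common, then some knapsack selects a token from each of them.*

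*Proof.* It suffices to consider inclusion-minimal sets of weight at least $1/h$. These have at most $q=\lceil1/w_J\rceil$ tokens. There are $p^2(J+1)\le p^3$ tokens, so there are at most $p^{6q}$ pairs to consider.

Make all selections independently, choosing $(\chi,i)$ with probability $w_i/(1+V)$. One knapsack hits a given set of weight at least $1/h$ with probability at least
$$1-e^{-1/(h(1+V))}\ge\eta:=\frac1{2h(1+V)}.$$
For two sets with no common color, these events are independent. With $D=\lceil7q\eta^{-2}\ln p\rceil$ knapsacks, the probability that some pair is missed is at most $p^{6q}e^{-D\eta^2}<1$. □

### Analysis

**Lemma 9.** *There is an absolute constant $c_0$ such that, for every profile and every $d\ge c_0h^2(1+V)^2w_J^{-1}\log(shK)$,*
$$\alpha_{\rm ad}(d,s)\le\frac{1+8/h}{1+V+\rho}.$$

*Proof.* Besides the knapsacks of Lemma 8, the construction uses $\mathcal O(h\log p)$ others, and $\log p=\mathcal O(\log(shK))$. By repeating knapsacks, we may assume that there are exactly $d$. Any permitted summary satisfies
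$$|W|\le s(k+r)\le s(1+1/h)r=(1-1/h)\lambda r<p^2.$$
Hence some color $\chi^*$ has no private element in $W$.

The adversary deletes every key except those of $\chi^*$. For each color with $x$ private elements in $W$, it also deletes the $\lfloor x/\lambda\rfloor$ of them with the smallest indices. The number of deletions is at most $r/h+|W|/\lambda\le r$. The set $O_{\chi^*}$ survives, so $\mathrm{OPT}(\mathcal N\setminus R)\ge1+V+\rho$.

In increasing order of index, the $i$-th stored element of a color weighs at most $w_i$. By (3), the private elements of any one color in $W\setminus R$ weigh at most $1+1/h$ in total.

Let $S\subseteq W\setminus R$ be feasible. The bound just obtained gives $\mu_\chi(S)\le2/h$ for every $\chi$. If $S$ contains only keys, then $f(S)\le1$. Otherwise, it contains a private element of a color other than $\chi^*$. Every key in $S$ then belongs to both that color and $\chi^*$, so keys contribute at most $1/h$. Let $t_\chi$ be the weight of the heavy elements of color $\chi$ in $S$. There are two cases.

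- **Some color has $t_\chi\ge1/h$.** By Lemma 8, the heavy elements of all other colors in $S$ weigh less than $1/h$ in total. Applying the lemma with the token set $\{(\chi',0)\}$ shows that $S$ has no light element of any color $\chi'\ne\chi$. Therefore
$$f(S)\le\frac1h+\Big(1+\frac1h\Big)+\frac1h+\frac{2\rho}h\le1+\frac8h.$$

- **Every color has $t_\chi<1/h$.** Then $\sum_\chi t_\chi<3/h$. Otherwise the colors could be split into two groups, each with heavy weight at least $1/h$, and Lemma 8 would make $S$ infeasible. Since $\ln(1-\mu)\ge-\mu/(1-\mu)$, the mass knapsack gives
$$\prod_\chi(1-\mu_\chi(S))\ge e^{-\xi},\qquad\xi=\frac{1+1/h}{1-2/h}\le1+\frac4h.$$
The concave function $x\mapsto\rho(1-e^{-x})$ fixes $0$ and $1$, so its value at $\xi\ge1$ is at most $\xi$. Hence $f(S)\le1/h+3/h+\xi\le1+8/h$.

In all cases $f(S)\le1+8/h$, and the lemma follows. □

Two choices of profile give the adaptive bounds. The keys alone give the oblivious bound.

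**Theorem 3.** *Fix an integer $h\ge10$.*

1. *For every integer $t\ge1$, there is a constant $c_{h,t}$ such that $d\ge c_{h,t}\,s^{t-1}\log s$ implies $\alpha_{\rm ad}(d,s)\le\frac{1+8/h}{t+1+\rho}$.*
2. *Uniformly for $3\le s\le d$, as $d\to\infty$, we have $\alpha_{\rm ad}(d,s)\le\frac{(1+8/h)(1+3/h)+o(1)}{\log_sd}$.*
3. *There is a constant $c_h$ such that $d\ge c_h\log s$ implies $\alpha_{\rm ob}(d,s)\le\frac12+\frac1h$.*

*Proof.* (1) Put $\sigma=4hs$. Use $t+h$ consecutive levels, where level $j$ consists of $\sigma^{j-1}$ indices of weight $\sigma^{1-j}$. The first $t$ levels are heavy. Then $V=t$, $M=h$, $w_J^{-1}=\sigma^{t-1}$ and $K\le\sigma^{t+h}$.

To check (3), suppose that index $\lfloor x/\lambda\rfloor+1$ lies in level $j$. The first $j$ levels have at most $2\sigma^{j-1}$ indices, so $x<2\lambda\sigma^{j-1}\le\sigma^j/h$. Level $j$ contributes at most $1$ to the sum, and later levels contribute at most $x\sigma^{-j}\le1/h$. Lemma 9 now gives the claim.

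(2) Take
$$w_i=\frac1{(i+2)\ln\lambda},\qquad J=\Big\lfloor\frac d{\ln^5d}\Big\rfloor,\qquad K=\lceil(J+3)\lambda^h\rceil.$$
Comparison with integrals, together with $\lambda\ge2$, gives
$$\sum_{\lfloor x/\lambda\rfloor<i\le x}w_i\le\log_\lambda\frac{x+2}{x/\lambda+1}\le1,\qquad M\ge\log_\lambda\frac{K+3}{J+3}\ge h.$$
So this is a profile. Since $V=\mathcal O(\log d)$, Lemma 9 needs only $\mathcal O_h(J\log^4d)=o(d)$ knapsacks. The claim follows from
$$V\ge\log_\lambda\frac{J+3}3=(1-o(1))\frac{\ln d}{\ln\lambda}\qquad\text{and}\qquad\ln\lambda\le\Big(1+\frac3h\Big)\ln s.$$

(3) Use colors and keys as before, now with $p=2sh^2(h+1)$ and $r=h(h+1)p$. Give each color a single private element. Let $f$ be linear, with value $1$ for a private element and $1/h$ for a key. Keep the key knapsacks and the cardinality knapsack, with $K=1$. Add one knapsack that allows at most one private element. This uses $\mathcal O_h(\log s)$ knapsacks, and every permitted summary has size at most $2sr=p^2/h$.

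Choose a color $\chi^*$ uniformly, independently of $W$, and delete all keys except its own. This takes at most $r$ deletions and leaves an optimum of $2$. With probability at least $1-1/h$, the summary misses the private element of $\chi^*$, in which case $\mathrm{OPT}(W\setminus R)\le1+1/h$. Thus $\mathbb E[\mathrm{OPT}(W\setminus R)]\le1+2/h$. By averaging, the same bound holds for some fixed $\chi^*$. □

Theorems 1–3 together determine the optimal ratios.

**Theorem 4.** *Let $d\to\infty$, and let $s=s(d)\ge2$ be an integer.*

1. *If $s=\omega(d\log d)$ and $\log s=o(d)$, then $\alpha_{\rm ad}(d,s)\to\frac{e-1}{3e-2}$.*
2. *If $s=d^{\gamma+o(1)}$, where $0<\gamma<1$ and $1/\gamma\notin\mathbb Z$, then $\alpha_{\rm ad}(d,s)\to\frac1{\lceil1/\gamma\rceil+1+\rho}$.*
3. *If $200\le s\le d^{o(1)}$, then $\alpha_{\rm ad}(d,s)=\frac{1+o(1)}{\log_sd}$.*
4. *If $\log s=o(d)$, then $\frac12-\frac1{2s}\le\alpha_{\rm ob}(d,s)\le\frac12+o(1)$.*

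*All four statements remain true when objectives are restricted to weighted coverage functions.*

*Proof.* For parts 1 and 2, put $t=1$ and $t=\lceil1/\gamma\rceil$, respectively. Fix $\epsilon$ and $h$. For large $d$, we have $L=t$ and $2m\le sk$. Theorem 1 with $\beta=1$ therefore gives $\alpha_{\rm ad}(d,s)\ge1/(1+t+C)$, where $C\to\rho/(1-6\epsilon)$. In both regimes, $s^{t-1}\log s=o(d)$, so Theorem 3(1) applies. Now let $\epsilon\to0$ and $h\to\infty$.

For part 3, take $\epsilon=1/10$, so that $2m=200k\le sk$. Since $\log_sd\to\infty$ and $\log\ell=o(\log d)$, we have $1+L+C=(1+o(1))\log_sd$. Theorem 1 gives the lower bound. Theorem 3(2), with $h$ arbitrarily large, gives the upper bound.

Part 4 follows from Theorems 2 and 3(3). Every hard instance above has a weighted coverage objective. □

Theorem 4 does not determine the optimal ratio for a fixed small $d$, or at the transition points where $1/\gamma$ is an integer. We also leave open whether the gap between Corollary 1 and $\frac{e-1}{3e-2}$ is necessary for polynomial-time algorithms.
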